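# Sharp Limits of Triangular Relaxed Matrices in Modulus-Based Matrix Splitting Methods for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how much a lower-triangular splitting and relaxed matrix can accelerate the relaxed modulus-based method of Wu, Li and Agarwal. The ordering of the unknowns is given, the parameters may depend on the matrix but not on the right-hand side, and speed is measured by the worst asymptotic convergence factor at nondegenerate solutions. Over $H_+$-matrices of all orders with Jacobi radius at most $\mu$, the best guaranteed factor is exactly $\mu$, that of the Jacobi method. Over symmetric $H_+$-matrices it is $1-\Theta(\sqrt{1-\mu})$, and a globally convergent method with linear cost per step attains this order. For symmetric red–black matrices with $\mu\ge1/2$, the exact value is $4\mu/\big(3+\mu+\sqrt{(1-\mu)(9+7\mu)}\big)$, attained locally by explicit parameters.

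**Keywords:** linear complementarity problem; relaxed matrix; lower bound; optimal parameters

**MSC:** 90C33; 65F10; 65F50

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z$ with

$$w=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0;$$

see [1]. Wu, Li and Agarwal [2] added a relaxed matrix $R$ to Bai's modulus-based method [3]. For a splitting $A=M-N$, a positive diagonal $\Omega$ and $\gamma>0$, their RMMS iteration is

$$(\Omega+M-R)x^{(k+1)}=(N-R)x^{(k)}+(\Omega-A)|x^{(k)}|-\gamma q,\tag{1}$$

with $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$. They gave convergence conditions for the AOR splitting with lower-triangular $R$, reported gains for the SOR splitting with $R=2I$, and left the optimal parameters open.

Earlier work treats particular families of parameters. Dong and Jiang [4] obtained a square-root rate for symmetric positive definite matrices, at the price of a solve with $\Omega+A$ in each step. For $\Omega\ge\operatorname{diag}(A)$, Cvetković, Hadjidimos and Kostić [5] found Gauss–Seidel best among modulus-based AOR methods in terms of error majorants. A recent shifted variant [6] tunes two triangular shifts by grid search; see also the review [7]. Cryer [8] related the local rate of projected SOR to Young's theory [9]. In unconstrained optimization, lower bounds are known for stationary methods with diagonal preconditioning [10]. We know of no earlier bound covering all triangular relaxed matrices.

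In this paper, we optimize over all of them, dense or sparse. For a linear system there would be no spectral lower bound, because an LU factorization supplies a triangular splitting with a nilpotent iteration matrix. For the LCP, one choice must serve every sign pattern of the solution. Our strategy is to compare the characteristic polynomials of four such patterns. This shows that, in a given ordering, Jacobi cannot be improved uniformly over $H_+$-matrices, even by accelerated or multistep triangular variants. For symmetric $H_+$-matrices, a square-root improvement is possible in every ordering, and (1) with triangular $M-R$ can guarantee no more.

Several ideas are borrowed. Theorem 1 combines the finite-propagation argument of first-order complexity [11] with the Taylor expansion of the logarithm of a zero-free polynomial, as in [12]. Theorem 4 uses momentum [13], a Lyapunov function of the type standard for inertial methods, and comparison of quadratic forms along paths [14].

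Section 2 collects notation and known facts, and Section 3 defines the methods. The bounds are proved in Section 4 and illustrated in Section 5. Sections 6 and 7 give conclusions and open questions.

## 2. Preliminaries

Write $A=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and upper triangular. We call $A$ an $H_+$-matrix if its diagonal is positive and its *Jacobi radius* $\rho(D^{-1}|L+U|)$ is less than one. Such matrices, like positive definite ones, are P-matrices, so the LCP has a unique solution $z^*$ [1].

We put $x_\pm=\max(\pm x,0)$ and $\|x\|_G^2=x^TGx$. The semidefinite order is $\preceq$, and $\operatorname{nnz}(A)$ is the number of nonzero entries. For $S\subseteq\{1,\dots,n\}$, $A_S$ is the principal submatrix and $E_S$ is the diagonal projection onto the coordinates in $S$.

**Lemma 1** ([15]). *A Z-matrix that is entrywise at least a nonsingular M-matrix is a nonsingular M-matrix. A continuous path of nonsingular Z-matrices that starts at an M-matrix consists of M-matrices.*

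The second assertion holds because the eigenvalue of least real part of a Z-matrix is real.

**Lemma 2** ([9]). *Let $A$ be symmetric positive definite and block tridiagonal, with block Jacobi eigenvalues in $[-\nu,\nu]$, $0<\nu<1$. Put*

$$y(\nu)=\frac{1-\sqrt{1-\nu^2}}{1+\sqrt{1-\nu^2}}.$$

*Then the block SOR matrix with parameter $1+y(\nu)$ has spectral radius $y(\nu)$.*

## 3. Triangular Relaxed Modulus-Based Methods

Rescaling $x$, we take $\gamma=2$, so that $z=x_+$. The matrices $M$ and $R$ enter (1) only through $P=(\Omega+M-R)/2$. For a fixed lower-triangular $M$, every lower-triangular $P$ arises from a lower-triangular $R$.

**Method 1.** *Choose a positive diagonal $\Omega$ and a nonsingular lower-triangular $P$, and iterate*

$$P(x^{(k+1)}-x^{(k)})=-(Ax_+^{(k)}-\Omega x_-^{(k)}+q).\tag{2}$$

Define

$$C_S=AE_S+\Omega(I-E_S),\qquad T_S=I-P^{-1}C_S,\qquad \tau=\max_S\rho(T_S).$$

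If $x^*$ is positive on $S$ and negative elsewhere, it is a fixed point for $q=-C_Sx^*$, and each step multiplies small errors by $T_S$. Thus $\tau$ is the worst local convergence factor of $x^{(k)}$ at nondegenerate solutions. Any estimate $\|x^{(k)}-x^*\|\le Cr^k\|x^{(0)}-x^*\|$ with $r<1$, valid for all $q$ and $x^{(0)}$, requires $r\ge\tau$.

The *optimal factor* of a class of matrices is $\sup_A\inf_{P,\Omega}\tau$. Applying one positive diagonal congruence to $A$, $P$ and $\Omega$ only rescales the iteration.

Our first bound holds for a larger family. Fix a partition of the indices into consecutive blocks, which may be singletons.

**Method 2.** *Choose a positive diagonal $\Omega$ and matrices with $\sum_{j=0}^pG_j=A$ and $\sum_{j=0}^pK_j=\Omega$. Let $G_0,K_0$ be block lower triangular, with $x\mapsto G_0x_+-K_0x_-$ bijective. Let each block of $G_j,K_j$ above the diagonal vanish whenever the corresponding block of $A$ does. Iterate*

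$$\sum_{j=0}^p\big(G_jx_+^{(k+1-j)}-K_jx_-^{(k+1-j)}\big)+q=0.$$

Method 1 is the case $p=1$, $G_0=K_0=P$. Method 2 also contains projected SOR and the triangular forms of the accelerated [16] and two-sweep [17] methods, with or without triangular relaxed matrices. Put

$$F_S(t)=\sum_{j=0}^pt^j\big(G_jE_S+K_j(I-E_S)\big).$$

Then $F_S(0)$ is nonsingular, $F_S(1)=C_S$, and

$$\det F_S(t)=\det F_S(0)\prod_{i=1}^{pn}(1-\lambda_{S,i}t),$$

where the $\lambda_{S,i}$ are the characteristic roots of the local error recursion. We set $\tau=\max_{S,i}|\lambda_{S,i}|$, which agrees with the earlier definition.

## 4. Convergence Analysis

In this section, we first bound $\tau$ by a quantity that does not involve the parameters.

**Theorem 1.** *Let $A$ be a P-matrix with $m\ge3$ diagonal blocks that vanishes above its first block superdiagonal. Let $S_0,S_1,S_2$ consist of blocks $2,\dots,m-1$, blocks $1,\dots,m-1$, and blocks $2,\dots,m$, respectively. Put*

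$$\chi=\frac{\det A\,\det A_{S_0}}{\det A_{S_1}\det A_{S_2}}.$$

*Every instance of Method 2 with $\tau<1$ satisfies*

$$|\log\chi|\le\frac{4pn}{m-1}\cdot\frac{\tau^{m-1}}{1-\tau}.\tag{3}$$

**Proof.** Consider the matrices of power series in $t$ whose $(i,j)$ block is divisible by $t^{j-i}$ for all $j>i$. They form a ring containing $F_S(t)$ and $F_S(0)^{-1}$. By the Neumann series, it contains $F_S(t)^{-1}$.

Let $S_3=\{1,\dots,n\}$ and $Y=F_{S_0}^{-1}F_{S_3}$. Then $Y_{1m}=O(t^{m-1})$. Column $j$ of $F_S$ depends only on whether $j\in S$, so $Y$ agrees with $I$ outside its first and last block columns. For the same reason,

$$\frac{\det F_{S_1}}{\det F_{S_0}}=\det Y_{11},\qquad\frac{\det F_{S_2}}{\det F_{S_0}}=\det Y_{mm}.$$

Both are nonzero at $t=0$. Hence

$$\phi(t):=\frac{\det F_{S_3}\det F_{S_0}}{\det F_{S_1}\det F_{S_2}}
=\frac{\det\begin{pmatrix}Y_{11}&Y_{1m}\\Y_{m1}&Y_{mm}\end{pmatrix}}{\det Y_{11}\det Y_{mm}}=1+O(t^{m-1}).$$

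Also, $\phi$ is a product of $4pn$ factors $(1-\lambda t)^{\pm1}$ with $|\lambda|\le\tau$. The coefficient of $t^k$ in $\log\phi$ therefore has modulus at most $4pn\tau^k/k$, and it vanishes for $k<m-1$.

Finally, $\det C_S=\det A_S\prod_{i\notin S}\Omega_{ii}$ gives $\phi(1)=\chi$. Summing the series at $t=1$ proves (3). □

**Corollary 1.** *For $0<\mu<1$, the optimal factor of the $H_+$-matrices of all orders with Jacobi radius at most $\mu$ equals $\mu$. The same holds for Method 2 with singleton blocks and any fixed $p\ge1$. More precisely, for each $n\ge3$ there is an irreducible M-matrix in this class for which every such method has*

$$\tau\ge\mu\left(\frac{\mu(1-\mu)}{8p}\right)^{1/(n-1)}.$$

**Proof.** Let $A=I-\mu Z$, where $Z$ is the permutation matrix with $Z_{i,i+1}=Z_{n1}=1$. Its proper principal minors equal one, so $\chi=1-\mu^n$. If $\tau\le\mu$, then (3) gives $\mu^n\le8p\tau^{n-1}/(1-\mu)$. This is the stated bound, which tends to $\mu$ as $n\to\infty$.

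Conversely, the Jacobi choice $P=\Omega=D$ gives $|x^{(k+1)}-x^*|\le D^{-1}|L+U|\,|x^{(k)}-x^*|$ for every $H_+$-matrix. □

Theorem 1 is also asymptotically sharp on a family containing the symmetric test problem of [2].

**Corollary 2.** *Let $A=\operatorname{tridiag}(-I,W,-I)$ have $m\ge3$ blocks of order $b$, where $W$ is symmetric with least eigenvalue $2/\nu>2$. With $y=y(\nu)$, every instance of Method 2 for this partition satisfies*

$$\tau\ge y\left(\frac{1-y}{8pbm^2}\right)^{1/(m-1)}.$$

*Projected block SOR with parameter $1+y$ has $\tau=y$.*

**Proof.** Let $2\xi_i$ be the eigenvalues of $W$, and let $\mathcal U_k$ be the Chebyshev polynomials of the second kind. A principal submatrix of $k$ consecutive blocks has determinant $\prod_i\mathcal U_k(\xi_i)$. Since $\mathcal U_m\mathcal U_{m-2}=\mathcal U_{m-1}^2-1$,

$$\chi=\prod_i\big(1-\mathcal U_{m-1}(\xi_i)^{-2}\big).$$

Moreover, $\mathcal U_{m-1}(1/\nu)=y^{-(m-1)/2}\sum_{j=0}^{m-1}y^j$. Thus $|\log\chi|\ge y^{m-1}/m^2$, and (3) gives the bound as before.

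For projected block SOR, $p=1$, $K_0=\Omega$, and $G_0$ is the SOR splitting matrix. The nonzero roots $\lambda_{S,i}$ are the block SOR eigenvalues of $A_S$. By the Rayleigh quotient, the block Jacobi eigenvalues of $A_S$ lie in $[-\nu,\nu]$, so Lemma 2 applies. □

We now return to Method 1 and symmetric matrices. For $0<\mu<1$, define

$$\sigma=\sigma(\mu)=\frac{4\mu}{3+\mu+\sqrt{(1-\mu)(9+7\mu)}},\qquad h=\frac{2-\sigma+\sigma^2}{2}.$$

Equivalently, $\psi(\sigma)=\mu$, where $\psi(t)=t(3-t)/(2-t+t^2)$ increases from $0$ to $1$ on $[0,1]$. It follows that

$$1-\sigma=\sqrt{h(1-\mu)},\qquad 7/8\le h\le1.\tag{4}$$

**Theorem 2.** *For $A=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix}$ with $0<\mu<1$, every instance of Method 1 has $\tau\ge\sigma(\mu)$.*

**Proof.** Assume $\tau<1$, and put $a=1/P_{11}$ and $\xi_3=a\Omega_{11}$. The matrices $T_{\{1\}}$ and $T_\emptyset$ are triangular, so $a$ and $\xi_3$ lie in $[1-\tau,1+\tau]$. So do the real parts $\xi_1,\xi_2$ of the eigenvalues of $X=P^{-1}A$, and $\det X\ge\xi_1\xi_2$.

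For $X'=P^{-1}C_{\{2\}}$, direct computation gives

$$\operatorname{tr}X'=\xi_1+\xi_2+\xi_3-a,\qquad 1-\mu^2=\frac{\xi_3\det X}{a\det X'}.$$

Since $\det(I-X')\le\tau^2$, we have $0<\det X'\le\Sigma-a$, where $\Sigma=\xi_1+\xi_2+\xi_3-1+\tau^2$. Hence $a\det X'\le\Sigma^2/4$ and

$$1-\mu^2\ge4\xi_1\xi_2\xi_3/\Sigma^2.$$

In each variable, the right side is a positive multiple of $\xi/(\xi+c)^2$ with $c>0$. This function has no interior minimum. The minimum over $[1-\tau,1+\tau]^3$ is therefore taken at a vertex. The vertex values are $1-v^2$, where $v$ is one of

$$\frac{\tau}{2-\tau},\qquad\frac{\tau(3-\tau)}{2-\tau+\tau^2},\qquad\frac{\tau(3+\tau)}{2+\tau+\tau^2},\qquad\frac{\tau}{2+\tau}.$$

The second is the largest. It is at least $\tau$, and its difference from the third has numerator $2\tau^2(1-\tau^2)$. Thus $\mu\le\psi(\tau)$. □

For $\mu\ge1/2$, this bound is attained by red–black matrices of every order.

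**Theorem 3.** *Let $A=\begin{pmatrix}D_1&-B\\-B^T&D_2\end{pmatrix}$, where $D_1,D_2$ are positive diagonal, $\|D_1^{-1/2}BD_2^{-1/2}\|_2\le\mu$, and $1/2\le\mu<1$. Put*

$$\omega=\frac{1+\sigma}{h},\quad\theta=\frac{2(5+\sigma)}{(3-\sigma)^2},\quad\Omega=\omega D,\quad P=\begin{pmatrix}D_1/h&0\\-\theta B^T&\omega D_2\end{pmatrix}.\tag{5}$$

*Then $\tau=\sigma(\mu)$. If the norm equals $\mu$, no choice of the five scalars multiplying the blocks of $P$ and $\Omega$ gives a smaller $\tau$.*

**Proof.** Scale to $D=I$. The last assertion follows from Theorem 2, applied on the invariant plane given by the leading singular vectors of $B$. Since $T_\emptyset$ has the eigenvalue $-\sigma$, it remains to prove $\tau\le\sigma$.

Put $\lambda_1=1-h$ and $\lambda_2=1-1/\omega$. Substitution of $\mu=\sigma(3-\sigma)/(2h)$ verifies

$$\begin{aligned}
\omega(\lambda-\lambda_2)(\lambda-\lambda_1)-\mu^2h\big(1+\theta(\lambda-1)\big)&=\omega(\lambda-\sigma)^2,\\
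\omega(\lambda-\lambda_2)(\lambda+\sigma)-\mu^2h\theta(\lambda-1)&=\omega\big(\lambda^2-(\sigma-\lambda_1)\lambda+\sigma^2\big).
\end{aligned}\tag{6}$$

Suppose $T_S$ has an eigenvector $(u,v)$ with eigenvalue $|\lambda|>\sigma$. Write $E_S=\operatorname{diag}(E_1,E_2)$ and $v'=E_2v$. The first block row of $((\lambda-1)P+C_S)(u,v)=0$ gives

$$u=\frac{h}{\lambda-\lambda_1}E_1Bv'+\frac{h}{\lambda+\sigma}(I-E_1)Bv'.$$

If $v'=0$, then $u=0$ and the second row gives $\lambda\omega v=0$, which is impossible. Normalize $\|v'\|_2=1$, and define the nonnegative weights

$$t_1=\|E_1Bv'\|_2^2/\mu^2,\qquad t_2=\|(I-E_1)Bv'\|_2^2/\mu^2,\qquad t_0=1-t_1-t_2.$$

Take the Hermitian inner product of the second row with $v'$ and use (6). With $\zeta=\lambda/\sigma$, this yields

$$t_0(\zeta-\ell')+t_1\frac{(\zeta-1)^2}{\zeta-\ell}+t_2\frac{\zeta^2-(1-\ell)\zeta+1}{\zeta+1}=0,\tag{7}$$

where $\ell=(1-\sigma)/2$ and $\ell'=(3-\sigma)/(2+2\sigma)$. As $\mu\ge1/2$ means $\sigma\ge1/3$, we have $0<\ell<1/2<\ell'\le1$.

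Clearing denominators in (7) gives a monic cubic $g$. We show that its zeros lie in the closed unit disk. By continuity, we may assume that all weights are positive. Then $g(1)>0>g(-1)$. At $\zeta=e^{i\varphi}$ with $0<\varphi<\pi$, the three functions weighted in (7) equal

$$\zeta-\ell',\qquad-\frac{2-2\cos\varphi}{1-\ell\bar\zeta},\qquad\frac{2\cos\varphi-1+\ell}{2}\Big(1+i\tan\frac\varphi2\Big).$$

If $2\cos\varphi>1-\ell$, all have positive imaginary part. Otherwise the first two have negative real part and the third has nonpositive real part. So $g$ has no zero on the unit circle, and the number of zeros inside it does not depend on the weights.

For $t_0$ near one, the zeros are near the distinct numbers $-1,\ell,\ell'$, and hence are real. The signs of $g(\pm1)$ place all three in $(-1,1)$. This proves the claim and contradicts $|\zeta|>1$. □

To obtain global convergence in an arbitrary ordering, we need a two-colored approximation of $A$ that respects the ordering. In the next two proofs, $C$ denotes absolute constants.

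**Lemma 3.** *Let $A$ be symmetric and strictly diagonally dominant, with positive diagonal and a nonzero off-diagonal entry in each row. There are a red/black coloring of the indices and a matrix $\hat A=\hat D-\hat L-\hat L^T$ such that*

$$16A\preceq\hat A\preceq CA,\qquad\hat D\le CD.\tag{8}$$

*Here $\hat D$ is diagonal, and $\hat L$ is strictly lower triangular and supported in black rows and red columns. Computing the coloring, $\hat D$, or a product $\hat Ly$ takes $O(\operatorname{nnz}(A))$ operations.*

**Proof.** For $i\ne j$, write $a_{ij}=-\varepsilon_{ij}b_{ij}$ with $b_{ij}\ge0$ and $\varepsilon_{ij}=\pm1$. Put $d_j=\sum_{k\ne j}b_{jk}$ and $c_j=a_{jj}-d_j$. Then

$$\|y\|_A^2=\mathcal E+\sum_jc_jy_j^2,\qquad\mathcal E=\sum_{i<j}b_{ij}(y_i-\varepsilon_{ij}y_j)^2.$$

Process the indices in increasing order, with $o_j=\sum_{k>j}b_{jk}$ and $r_j=\sum_{i<j,\ i\text{ red}}b_{ij}$. Choose a color, a set of neighbors $N(j)$ and a weight $m_j$ as follows, where $n_j=\sum_{k\in N(j)}b_{jk}$.

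| Case | Color | $N(j)$ | $m_j$ |
|---|---|---|---|
| $r_j>d_j/8$ | black | earlier red neighbors | $2d_j$ |
| $r_j\le d_j/8$, $o_j<d_j/4$ | black | earlier neighbors | $n_j$ |
| $r_j\le d_j/8$, $o_j\ge d_j/4$ | red | later neighbors | $n_j$ |

In all cases $d_j/4\le m_j\le16n_j$. Let $\Pi_{jk}=b_{jk}/n_j$ if $k\in N(j)$ has the color of $j$, and $\Pi_{jk}=0$ otherwise. Then

$$\sum_jm_j\Pi_{jk}\le m_k/2,\tag{9}$$

because the sum equals $r_k$ for red $k$ and is at most $o_k$ for black $k$.

From each $j$, start an independent random walk that steps from $i$ to $k\in N(i)$ with probability $b_{ik}/n_i$. Stop it when the color changes. A walk from a red index ends at a later black index, and a walk from a black index ends at an earlier red one. Let $\pi(j)$ be the endpoint, and let $\tilde y_j$ be $y_{\pi(j)}$ times the product of the signs $\varepsilon$ along the walk.

Put $H_j=\mathbb E(y_j-\tilde y_j)^2$. Conditioning on the first step and using $(a+b)^2\le3a^2+\frac32b^2$, we get

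$$H_j\le3\sum_{k\in N(j)}\frac{b_{jk}}{n_j}(y_j-\varepsilon_{jk}y_k)^2+\frac32\sum_k\Pi_{jk}H_k.$$

By (9), $\sum_jm_jH_j\le96\mathcal E+\frac34\sum_jm_jH_j$. Also, (9) gives $d^T(I-\Pi)^{-1}\le8m^T$, which bounds the weighted expected numbers of visits before stopping. Therefore

$$\sum_jd_jH_j\le C\mathcal E,\qquad\sum_jd_j\Pr(\pi(j)=k)\le\sum_{i\ne k}\frac{8m_ib_{ik}}{n_i}\le128d_k.\tag{10}$$

Set $(y_j^r,y_j^b)=(y_j,\tilde y_j)$ for red $j$, and $(y_j^r,y_j^b)=(\tilde y_j,y_j)$ for black $j$. Define

$$y^T\hat Ay=48\Big[\sum_jd_j\mathbb E(y_j^r-y_j^b)^2+\sum_{i<j}b_{ij}\mathbb E(y_i^r-\varepsilon_{ij}y_j^b)^2+\sum_jc_jy_j^2\Big].$$

Each squared difference couples a red index to a later black index, so $\hat L$ has the required form. The first sum is $\sum_jd_jH_j$; call the second $\mathcal E'$. Splitting each difference into three terms gives

$$\mathcal E\le3\Big(\mathcal E'+\sum_jd_jH_j\Big),\qquad\mathcal E'\le3\Big(\mathcal E+\sum_jd_jH_j\Big).$$

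These inequalities and (10) prove (8).

Finally, $\hat L=48Q_b^T(\operatorname{diag}(d)+L)Q_r$, where $Q_ry=\mathbb Ey^r$ and $Q_by=\mathbb Ey^b$. These maps and their transposes are evaluated by triangular recursions along the sets $N(j)$. The same recursions without signs give $\hat D$. □

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $A$ be a symmetric $H_+$-matrix, in any ordering, with Jacobi radius at most $\mu<1$. Then Method 1 has parameters with $\tau\le1-c\sqrt{1-\mu}$ such that, for every $q$ and $x^{(0)}$,*

$$\|z^{(k)}-z^*\|_A^2\le6\Gamma\big(1-c\sqrt{1-\mu}\big)^{2(k-1)},\qquad k\ge1.$$

*Here $\Gamma=f(z^{(1)})-f(z^*)+2\|x^{(2)}-x^{(1)}\|_\Omega^2$ and $f(z)=\frac12z^TAz+q^Tz$. Given a positive diagonal $V$ with $VAV$ strictly diagonally dominant, the setup and each step cost $O(\operatorname{nnz}(A))$ operations.*

**Proof.** Such a $V$ exists [15], and we scale by it. Rows without off-diagonal entries are solved in one Jacobi step and can be removed. Apply Lemma 3, and write $y=y_1+y_2$ for the red and black parts of a vector.

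Let $J$ be diagonal. Its entry $J_{ii}$ is the sum of $|a_{ij}|$ over indices $j$ of the opposite color, taken with a minus sign if $i$ is red. A red–black pair contributes $b_{ij}(y_i-\varepsilon_{ij}y_j)^2$ to $2y_1^TAy+y^TJy$, a red–red pair contributes twice that, and a red index contributes $2c_iy_i^2$. Hence

$$0\le2y_1^TAy+y^TJy\le2\|y\|_A^2.\tag{11}$$

Put $s=\sqrt{1-\mu}$ and choose

$$\Omega=(\tfrac12+s)\hat D+2J,\qquad P=\Omega-\hat L.$$

Since $P^{-1}=\Omega^{-1}+\Omega^{-1}\hat L\Omega^{-1}$, the cost is as stated. Write $\|\cdot\|$ for $\|\cdot\|_{\hat D}$. From $|J|\le D\le\hat D/16$, $s^2D\preceq A\preceq2D$ and Lemma 3,

$$3A\preceq\tfrac38\hat D\preceq\Omega\preceq2\hat D,\qquad\hat A\preceq2\hat D,\qquad\|y\|\le C\|y\|_A/s.\tag{12}$$

Let $e_k=z^{(k)}-z^*$ and $f_k=f(z^{(k)})-f(z^*)$, so that $f_k\ge\frac12\|e_k\|_A^2$. Put

$$\Delta=e_{k+1}-e_k,\qquad u=u_k=(x^{(k+1)}-x^{(k)})_1,\qquad Ty=(y-\Omega^{-1}Ay)_1.$$

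Equation (2) becomes

$$\Omega\Delta+\nabla f(z^{(k)})-\hat Lu=\Omega x_-^{(k+1)}.\tag{13}$$

Its red rows give $(x^{(k+1)})_1=Tz^{(k)}-(\Omega^{-1}q)_1$, and so $u_{k+1}=T\Delta$. By complementarity, the right side of (13) has nonpositive inner product with both $\Delta$ and $e_{k+1}$. We use these two inequalities in turn.

*First inequality.* Put $\Phi_k=f_k+2\|u_k\|_\Omega^2$ and $r=u-\Delta_1$. We have

$$\begin{aligned}
f_{k+1}-f_k&\le\tfrac12\|\Delta\|_A^2-\|\Delta\|_\Omega^2+\Delta^T\hat Lu,\\
\Delta^T\hat Lu&=\tfrac12\|\Delta\|^2-\tfrac12\|\Delta\|_{\hat A}^2+r^T\hat D\Delta-r^T\hat A\Delta,\\
\|u_{k+1}\|_\Omega^2-\|u\|_\Omega^2&=-2r^T\Omega\Delta-\|r\|_\Omega^2-2\Delta_1^TA\Delta+\|(A\Delta)_1\|_{\Omega^{-1}}^2.
\end{aligned}$$

The functions $t_+$ and $t-t_+$ are nondecreasing, so corresponding entries of $r$ and $\Delta$ have nonnegative product. Thus $r^T(\hat D-4\Omega)\Delta\le0$. Since $r$ is supported on red indices,

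$$|r^T\hat A\Delta|\le\|r\|\,\|\Delta\|_{\hat A}\le\tfrac23\|r\|^2+\tfrac38\|\Delta\|_{\hat A}^2.$$

Combining these relations with (11) and (12) gives

$$\Phi_{k+1}-\Phi_k\le-s\|\Delta\|^2-\tfrac1{12}\|r\|^2-\tfrac18\|\Delta\|_{\hat A}^2+\tfrac76\|\Delta\|_A^2.$$

As $\hat A\succeq16A$ and $\|u\|^2\le2\|\Delta\|^2+2\|r\|^2$, it follows that

$$\Phi_{k+1}-\Phi_k\le-\frac{s}{24}\big(\|\Delta\|^2+\|u\|^2\big).\tag{14}$$

*Second inequality.* For $k\ge1$, put

$$\Psi_k=f_k+\tfrac12\|e_k\|_\Omega^2-\tfrac12\|Te_{k-1}\|^2.$$

Write $\hat L^Te_k=\hat D(Te_k+g)$, where $g=(\Omega^{-1}Ae_k-\hat D^{-1}\hat Ae_k)_1$. By (8) and (12), $\|g\|\le C\|e_k\|_A$. Since $u=Te_k-Te_{k-1}$,

$$\begin{aligned}
e_{k+1}^T\nabla f(z^{(k)})&=f_{k+1}+\tfrac12\|e_k\|_A^2-\tfrac12\|\Delta\|_A^2,\\
2e_{k+1}^T\Omega\Delta&=\|e_{k+1}\|_\Omega^2-\|e_k\|_\Omega^2+\|\Delta\|_\Omega^2,\\
2u^T\hat DTe_k&=\|Te_k\|^2-\|Te_{k-1}\|^2+\|u\|^2.
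\end{aligned}$$

Taking the inner product of (13) with $e_{k+1}$ and using $A\preceq\Omega$, we obtain

$$\begin{aligned}
\Psi_{k+1}-\Psi_k&\le-f_k-\tfrac12\|e_k\|_A^2+\tfrac12\|u\|^2+\Delta^T\hat Lu+u^T\hat Dg\\
&\le-\Phi_k+C\big(\|\Delta\|^2+\|u\|^2\big).
\end{aligned}\tag{15}$$

*Combination.* For $e=e_k$, with red part $e'$ and black part $e''$,

$$\|e\|_\Omega^2-\|e'\|^2=s\|e\|^2+2e^TJe+\tfrac12(e''-e')^T\hat Ae.$$

By (8), (11) and (12), this has modulus at most $C\Phi_k/s$. Moreover, $Te_{k-1}-e'=-(\Omega^{-1}Ae)_1-u$ has norm at most $C\sqrt{\Phi_k}$, while $\|e'\|\le C\sqrt{\Phi_k}/s$. Hence $|\Psi_k|\le C\Phi_k/s$.

For a sufficiently small absolute $c>0$, the quantity $\Theta_k=\Phi_k+3cs\Psi_k$ therefore lies between $\Phi_k/2$ and $3\Phi_k/2$. By (14) and (15), it satisfies

$$\Theta_{k+1}\le\Theta_k-3cs\Phi_k\le(1-cs)^2\Theta_k.$$

Since $\Phi_1\le\Gamma$, the error estimate follows.

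Finally, $x^{(k+1)}-x^*=(I-\Omega^{-1}A)e_k+\Omega^{-1}\hat Lu_k$ has norm $O(\sqrt\Gamma(1-cs)^k)$. As $\Gamma\to0$ when $x^{(0)}\to x^*$, iterates started near a nondegenerate $x^*$ stay in its orthant. Thus $\tau\le1-cs$. □

Theorems 2–4 and (4) give the following result.

**Corollary 3.** *For $0<\mu<1$, the optimal factor of the symmetric $H_+$-matrices with Jacobi radius at most $\mu$ lies between $1-\sqrt{1-\mu}$ and $1-c\sqrt{1-\mu}$. For the subclass in red–black form, it equals $\sigma(\mu)$ when $\mu\ge1/2$.*

The experiments in [2] combine the SOR splitting with a diagonal $R$, which gives $P=\Lambda-L/2$ with $\Lambda$ diagonal. This choice is much more limited.

**Theorem 5.** *Let $A$ be a nonsingular M-matrix, and put $\rho_{GS}=\rho((D-L)^{-1}U)$. If $P=\Lambda-L/2$ with $\Lambda$ nonsingular and diagonal, then $\tau\ge2\rho_{GS}-1$ for every $\Omega$.*

**Proof.** Assume $\tau<1$. The triangular matrix $T_\emptyset$ shows that $0<\Omega_{ii}/\Lambda_{ii}<2$. For $S=\{1,\dots,k\}$, the matrix $2P-C_S$ is block lower triangular. Its leading block is upper triangular and its trailing block is lower triangular, so

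$$0<\det(I+T_S)=\prod_{i\le k}\Big(2-\frac{a_{ii}}{\Lambda_{ii}}\Big)\prod_{i>k}\Big(2-\frac{\Omega_{ii}}{\Lambda_{ii}}\Big).$$

Induction on $k$ gives $\Lambda_{ii}>a_{ii}/2$.

Put $t_*=2(1-\rho_{GS})$. For $0\le t\le t_*$, the matrix $A-tP$ is a Z-matrix, and

$$A-t_*P\le\rho_{GS}(D-L)-U.$$

The right side is a singular Z-matrix by the Perron–Frobenius theorem. By Lemma 1, $A-tP$ is singular for some $t\in(0,t_*]$. Then $I-P^{-1}A$ has the eigenvalue $1-t\ge2\rho_{GS}-1$. □

## 5. Numerical Examples

The values in this section come from the formulas above, not from iteration runs.

**Example 1** ([2,3]). Let $A=\operatorname{tridiag}(-I,W,-I)$ have $m$ blocks, with $W=\operatorname{tridiag}(-1,4+\delta,-1)$ of order $m$ and $\delta>0$. As $m\to\infty$, we have $\mu\to4/(4+\delta)$ and $\nu\to2/(2+\delta)$. In both the natural and red–black orderings, $\rho_{GS}=\mu^2$ [9].

**Table 1.** Limiting convergence factors for Example 1.

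| Method | $\delta=1$ | $\delta=10^{-2}$ | $\delta=10^{-4}$ |
|---|---|---|---|
| Modulus-based Jacobi, $\Omega=D$ | 0.80000 | 0.99751 | 0.99998 |
| SOR splitting, any diagonal $R$ (lower bound) | 0.28000 | 0.99004 | 0.99990 |
| Parameters (5), red–black ordering | 0.58089 | 0.95065 | 0.99501 |
| Best instance of Method 2, line blocks, fixed $p$ | 0.14590 | 0.81880 | 0.98020 |

For $\delta=10^{-4}$, the local rate $-\log\tau$ of (5) is about fifty times the upper limit on the rate of the SOR splitting with any diagonal $R$.

**Example 2.** The parameters (5) need not converge globally, as also happens for the heavy-ball method [18]. Take the matrix of Theorem 2, write $x^{(k)}=(u_k,v_k)$, and let $q_1+\mu q_2=\omega/h$. While $v_k>0$, eliminating $v_k$ by (6) gives

$$u_{k+1}=2\sigma(u_k)_+-(\sigma-\lambda_1)(u_k)_--\sigma^2u_{k-1}-1.$$

At $\sigma=1$, this has the periodic solution $\frac14(9,7,1,-9,-14,-9,1,7)$. The derivative of the return map is conjugate to

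$$\begin{pmatrix}2&-1\\1&0\end{pmatrix}^5\begin{pmatrix}1&-1\\1&0\end{pmatrix}^3,$$

which has the double eigenvalue $-1$. By the implicit function theorem, the cycle persists for all $\mu<1$ close to one. The first row of (2) recovers

$$h\mu v_k=u_{k+1}-\lambda_1(u_k)_+-\sigma(u_k)_-+hq_1,$$

which is positive for large $q_1$. So Method 1 has a cycle of length eight.

## 6. Conclusions

In this paper, we found the worst-case limits of triangular relaxed matrices in a given ordering. Over all $H_+$-matrices, they guarantee nothing beyond Jacobi. Over symmetric $H_+$-matrices, they reduce the number of steps per digit of accuracy from order $(1-\mu)^{-1}$ to order $(1-\mu)^{-1/2}$, and no further. For symmetric red–black matrices with $\mu\ge1/2$, formula (5) answers the parameter question of [2] in the local minimax sense.

## 7. Discussion

Corollary 1 uses an unfavorable ordering, and we do not know the optimal factor for nonsymmetric matrices when the ordering may also be chosen. The constant $c$ produced by the proof of Theorem 4 is very small, so that theorem settles the order of the rate rather than a practical tuning. In view of Example 2, the best constant compatible with global convergence remains open.

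## References

1. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press, 1992.
2. Wu, S.; Li, C.; Agarwal, P. Relaxed modulus-based matrix splitting methods for the linear complementarity problem. *Symmetry* **2021**, *13*, 503.
3. Bai, Z.-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2010**, *17*, 917–933.
4. Dong, J.-L.; Jiang, M.-Q. A modified modulus method for symmetric positive-definite linear complementarity problems. *Numer. Linear Algebra Appl.* **2009**, *16*, 129–143.
5. Cvetković, L.; Hadjidimos, A.; Kostić, V. On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. *Numer. Algorithms* **2014**, *67*, 793–806.
6. Sengar, A.K.S.; Kumar, B.; Deepmala. Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method. arXiv:2609.11949, 2026.
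7. Kumar, B.; Sengar, A.K.S.; Deepmala. Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review. arXiv:2611.23948, 2026.
8. Cryer, C.W. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control* **1971**, *9*, 385–392.
9. Young, D.M. *Iterative Solution of Large Linear Systems*; Academic Press, 1971.
10. Arjevani, Y.; Shalev-Shwartz, S.; Shamir, O. On lower and upper bounds in smooth and strongly convex optimization. *J. Mach. Learn. Res.* **2016**, *17*(126), 1–51.
11. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer, 2004.
12. Barvinok, A. *Combinatorics and Complexity of Partition Functions*; Springer, 2016.
13. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*(5), 1–17.
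14. Diaconis, P.; Saloff-Coste, L. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* **1993**, *3*, 696–730.
15. Berman, A.; Plemmons, R.J. *Nonnegative Matrices in the Mathematical Sciences*; Academic Press, 1979.
16. Zheng, N.; Yin, J.-F. Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem. *Numer. Algorithms* **2013**, *64*, 245–262.
17. Wu, S.-L.; Li, C.-X. Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems. *J. Comput. Appl. Math.* **2016**, *302*, 327–339.
18. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
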